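# The price of an unknown copula for parameters in marginals under strong dependence

Claude

*Autonomous unpublished manuscript*

## Abstract

We consider a multivariate model with regular parametric marginals and an unspecified copula, and we ask how close an estimator of the marginal parameters can come to the correctly specified full MLE when dependence is strong. Simulations by Medovikov, Panchenko and Prokhorov suggest that their sieve MLE comes close. We derive the limit of the semiparametric efficiency bound as the copula concentrates on a Fréchet bound, under smoothness and moment conditions that we verify for standard families.

Suppose that there are two variables and that their limiting relation identifies the parameters. Then the efficiency of the bound relative to full MLE tends to $1$ for the Gaussian copula and to $9/\pi^2$ for the Clayton and Frank copulas. For the Plackett copula with odds ratio $\theta$ it vanishes like $5/(3\ln\theta)$. These limits do not depend on the marginals, and the loss of information disappears if the copula is known to be exchangeable. Under the same identification condition, we bound the semiparametric variance in terms of Spearman's $\rho$, with the best possible constant.

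Two designs with exponential marginals show wider gaps. As the Frank copula approaches perfect positive dependence, full MLE removes 59% of the quasi-MLE variance, while the share that a regular semiparametric estimator can remove tends to zero. In a trivariate Gaussian design that approaches rank two, the variance of full MLE tends to zero and the semiparametric bound does not.

## 1 Introduction

Let $Y=(Y_1,\ldots,Y_m)$ have marginal pdf's $f_j(y_j;\beta)$ and cdf's $F_j(y_j;\beta)$, where $\beta\in\mathbb R^p$ is to be estimated from an i.i.d. sample of size $N$. If the copula has density $c$, one observation contributes

$$\sum_{j=1}^m\ln f_j(y_j;\beta)+\ln c\big(F_1(y_1;\beta),\ldots,F_m(y_m;\beta)\big) \tag{1}$$

to the log-likelihood. The quasi-MLE (QMLE) drops the last term, and the full MLE (FMLE) gives it a correct parametric form. Medovikov, Panchenko and Prokhorov (2024), henceforth MPP, replace $c$ by a Bernstein–Kantorovich polynomial. They show that, under rate conditions, the resulting sieve MLE (SMLE) reaches the semiparametric efficiency bound.

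For a fixed copula, the structure of this bound is understood. Bickel, Ritov and Wellner (1991) showed that knowledge of the marginals acts through a projection on additive functions. Peng and Schick (2004, 2009) treated bivariate models with parametric marginals and found that the improvement over the marginal MLE can be as large as 100 percent. Prokhorov and Schmidt (2009) characterized the parametric copulas that add nothing to the marginal scores. A separate literature gives bounds for the converse model, which has a parametric copula and unknown marginals (see, e.g., Klaassen and Wellner, 1997; Chen, Fan and Tsyrennikov, 2006).

Less is known about the distance between the bound and FMLE. Joe (2005) explains the gains of FMLE by looking at the Fréchet bounds, where one variable is a function of the other and that function may identify $\beta$. MPP compute both variances numerically for Spearman's $|\rho|\le0.8$. They suggest that, measured against QMLE, SMLE can nearly match FMLE when there is enough dependence. This can be read as a statement about the ratio of the two variances or about their difference.

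In this paper we examine both readings as dependence becomes perfect. Near a Fréchet bound, the model resembles a regression with a small error. FMLE uses the density of that error. We show that uniformity of the copula's marginals reveals, to first order, only that the error has conditional mean zero. The semiparametric information therefore converges, after rescaling, to the weighted least squares bound of Chamberlain (1987). Of the four copula families simulated by MPP, only the Gaussian has a variance ratio that tends to one.

The difference of the variances does vanish, uniformly over regular copulas, when $m=2$ and the Fréchet bound identifies $\beta$. We show that it need not vanish without identification, or when three variables concentrate on a surface. Both examples are limits of MPP's own designs. To our knowledge, the limit theorems and the constants below are new.

Section 2 defines the bounds and states the general results. Section 3 applies them in two and three dimensions, and Section 4 concludes. Proofs are in the appendices.

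## 2 Efficiency Bounds

Write $U_j=F_j(Y_j;\beta_o)$, where $\beta_o$ is the true value. For negative dependence in two dimensions we use $1-F_2$ in place of $F_2$ throughout, so only the upper Fréchet bound needs to be considered. The letter $K$ denotes constants that do not depend on the strength of dependence.

### 2.1 Scores and Information

Let $s_j(U_j)\in\mathbb R^p$ be the $j$-th marginal score, written as a function of $U_j$. Then $G_j(u)=\int_0^us_j$ is the derivative of $F_j$ with respect to $\beta$, and $G_j(0)=G_j(1)=0$.

**Assumption A1** (marginals). For $\beta$ near $\beta_o$, each $f_j$ is supported and positive on a fixed open interval and is continuously differentiable in $\beta$. The function $s_j$, computed at $\beta$, is continuous in $\beta$ as an element of $L^2(0,1)$. The matrix $\sum_j\int s_js_j^\top$ is positive definite.

Call a copula density *regular* if it is positive and continuously differentiable on $(0,1)^m$ and each $E[\{U_j(1-U_j)\partial_j\ln c\}^4\mid U_j]$ is bounded. The score of (1) is

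$$S=\sum_{j=1}^m\big\{s_j(U_j)+G_j(U_j)\,\partial_j\ln c(U)\big\}. \tag{2}$$

Hardy's inequality bounds the $L^2$ norm of $G_j/\{u(1-u)\}$ by a multiple of that of $s_j$. So a regular copula gives a finite information matrix that is continuous in $\beta$, and the model is differentiable in quadratic mean (van der Vaart, 1998, Lemma 7.6). Differentiating the mean of a bounded function of $Y_j$ gives

$$E[S\mid U_j]=s_j(U_j). \tag{3}$$

Now let $c$ be unknown. If $\varphi$ is smooth with compact support in $(0,1)^m$ and $j\ne l$, then $c+\tau\,\partial_j\partial_l\varphi$ is a regular copula density for small $\tau$. The same lemma applies to these submodels. Their scores for $\tau$ are orthogonal to a function $\psi$ exactly when all mixed derivatives $\partial_j\partial_l\psi$ vanish as distributions. Such functions form the closed space

$$\mathcal A=\{\psi\in L^2(c):\ \psi=a_1(u_1)+\cdots+a_m(u_m),\ a_j\text{ locally integrable}\}.$$

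Let $\Pi$ be the orthogonal projection on $\mathcal A$. The information matrices with known and unknown copula are $I^F=E[SS^\top]$ and $I^S=E[(\Pi S)(\Pi S)^\top]$, so that

$$h^\top I^Sh=\sup_{\psi\in\mathcal A}\big\{2E[\psi\,h^\top S]-E\psi^2\big\},\qquad h\in\mathbb R^p. \tag{4}$$

Both matrices are positive definite by (3) and A1. For $\lambda\neq0$, the semiparametric variance bound for $\lambda^\top\beta$ is

$$V^S(\lambda)=\lambda^\top(I^S)^{-1}\lambda=\max_{h^\top\lambda=1}\frac1{h^\top I^Sh}. \tag{5}$$

We define $V^F$ from $I^F$ in the same way and write $V^Q$ for the asymptotic variance of QMLE.

By the convolution and local asymptotic minimax theorems (van der Vaart, 1998, Chapter 8), $V^S$ is a lower bound for the asymptotic variance of any regular estimator and for the local minimax quadratic risk of any estimator. Our lower bounds therefore cannot be avoided by a different sieve or a different method.

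### 2.2 Asymptotic Properties

Consider regular copula densities $c_\epsilon$ that concentrate, as $\epsilon\to0$, on the graph of a smooth map $\Psi:(0,1)^d\to(0,1)^n$, where $d+n=m$. Define $T$ and $Z$ by

$$T=(U_1,\ldots,U_d),\qquad (U_{d+1},\ldots,U_m)=\Psi(T)+\epsilon Z.$$

Their density is $k_\epsilon(t,z)=\epsilon^nc_\epsilon(t,\Psi(t)+\epsilon z)$, extended by zero. We study two cases.

- In the *Fréchet case*, $d=1$ and $\Psi(t)=(t,\ldots,t)$.
- In the *surface case*, $d=m-1\ge2$ and no partial derivative $\partial_j\Psi$ has a zero.

**Assumptions**

**A2** (concentration). The density $k_\epsilon$ converges, together with its first derivatives and locally uniformly on $(0,1)^d\times\mathbb R^n$, to a positive probability density $k$.

**A3** (edges). For all $j$, $E[\{\epsilon\,U_j(1-U_j)\,\partial_j\ln c_\epsilon\}^4\mid U_j]\le K$.

**A4** (second moments). The variables $|Z|^2$ are uniformly integrable as $\epsilon\to0$.

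Assumption A2 says that the rescaled error has a limit law. Assumption A3 permits unbounded densities and tail dependence. Assumption A4 is imposed only where stated, since it fails for the Plackett copula.

Let $E_0$ denote expectation under $k$. Let $\Sigma(t)$ be the conditional covariance matrix of $Z$ given $T=t$ under $k$, and let

$$\mathcal J(t)=E_0[\nabla_z\ln k\,(\nabla_z\ln k)^\top\mid T=t]$$

be the conditional Fisher information for location. The effect of $\beta$ on the limiting relation is measured by the $p\times n$ matrix $D(t)$ with columns

$$D_l(t)=G_{d+l}(\Psi_l(t))-\sum_{j=1}^dG_j(t_j)\,\partial_j\Psi_l(t).$$

In the Fréchet case, $D_l=G_{l+1}-G_1$.

**Assumption A5** (identification in the limit). If $h^\top D\equiv0$, then $h=0$.

For two exponential marginals with $\beta$ the vector of log means, negative dependence gives $D(t)=-((1-t)\ln(1-t),\ t\ln t)^\top$, and A5 holds. Under positive dependence the Fréchet bound identifies only the ratio of the means, and A5 fails. This is the distinction drawn by Joe (2005).

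Our main result compares the matrices

$$M^F=E_0[D\,\mathcal J\,D^\top]\qquad\text{and}\qquad M^S=E_0[D\,\Sigma^{-1}D^\top].$$

**Theorem 1.** *In the Fréchet case under A1–A3, $\epsilon^2I^F\to M^F$. Moreover:*

*(a) Under A4, $E_0[Z\mid T]=0$ and $\epsilon^2I^S\to M^S$.*

*(b) Suppose that, for almost every $t$, every nonzero linear combination of $Z$ has infinite conditional variance under $k$. Then $\epsilon^2I^S\to0$.*

*(c) Suppose that $c_\epsilon$ is exchangeable. In any model for the copula, parametric or not, that contains $c_\epsilon$ and only exchangeable copulas, $\epsilon^2$ times the efficient information for $\beta$ converges to $M^F$.*

The Cramér–Rao inequality gives $\Sigma^{-1}\preceq\mathcal J$. For $m=2$, the limits in (a) thus agree if and only if the limiting error is conditionally normal for almost every $t$ with $D(t)\ne0$. Part (c) shows that estimating the parameter of an exchangeable family costs FMLE nothing at this order. It is a copula counterpart of adaptation to symmetric errors in regression (Bickel, 1982).

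With three or more variables, dependence can become perfect while no pair approaches a Fréchet bound. In the surface case, call $\Psi$ *separable* if there is a smooth nowhere zero function $\gamma_0$ such that, for each $j$, $\gamma_0\,\partial_j\Psi$ depends on $t_j$ only. Locally this means that the surface has an equation $A_1(u_1)+\cdots+A_m(u_m)=0$. For $m=3$ it is the classical condition for a hexagonal web (Blaschke and Bol, 1938).

**Theorem 2.** *In the surface case under A1–A3 and A5, there is a vector $\lambda_0$ such that $V^F(\lambda)/V^S(\lambda)\to0$ for every $\lambda$ that is not a multiple of $\lambda_0$. If $\Psi$ is not separable, we can take $\lambda_0=0$.*

Here the loss is complete even for normal errors, except possibly for one linear combination of the parameters.

Our last general result goes in the opposite direction. It gives the gain that a value of Spearman's $\rho$ guarantees, whatever the shape of the copula.

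**Theorem 3.** *Let $m=2$ and $D=G_2-G_1$, and assume A1 and A5. Put $\kappa=\min_{h^\top\lambda=1}\int_0^1|h^\top D|\,dt$. Every regular copula with Spearman's coefficient $\rho$ satisfies*

$$V^F(\lambda)\le V^S(\lambda)\le\frac{1-\rho}{6\kappa^2}.$$

*The constant $1/(6\kappa^2)$ cannot be lowered, even if $\rho$ is restricted to an arbitrarily small neighbourhood of one.*

## 3 Examples: Standard Copula Families

We take equicorrelated Gaussian and Student copulas with correlation tending to one, and Clayton, Frank and Plackett copulas with parameter $\theta\to\infty$. In those with a finite limiting error variance, $\Sigma(t)^{-1}$ is a constant multiple of $\mathcal J(t)$, so the marginals cancel from the efficiency ratio.

**Corollary 1.** *Under A1 and A5, for every $\lambda\ne0$, the ratio $V^F(\lambda)/V^S(\lambda)$ has the limit shown in Table 1, whether FMLE knows or estimates the copula parameter.*

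| Copula | Limiting error | Limit of $V^F/V^S$ |
|---|---|---|
| Gaussian | normal | $1$ |
| Clayton, Frank | logistic | $\dfrac{6(m+1)}{\pi^2m}$ |
| Student, $\nu>1$ | $t_{\nu+1}$ | $\dfrac{(\nu-1)(\nu+m+2)}{(\nu+1)(\nu+m)}$ |
| Student, $0<\nu\le1$ | $t_{\nu+1}$ | $0$ |
| Plackett, $m=2$ | $t_2$ | $0$ |

*Table 1: Limiting efficiency of the semiparametric bound relative to FMLE. The Clayton and Frank value is $9/\pi^2\approx0.91$ for $m=2$ and $8/\pi^2\approx0.81$ for $m=3$.*

### 3.1 The case of two dimensions

The main experiment of MPP has exponential marginals and a negatively dependent Plackett copula. Reflection turns an odds ratio $1/\theta$ into $\theta$, so the next result gives the exact rate of loss for that design.

**Theorem 4.** *Assume A1 and let $B=\int_0^1DD^\top/\{t(1-t)\}\,dt$. For the Plackett copula with $\theta\to\infty$,*

$$I^F=\theta\Big(\frac3{10}B+o(1)\Big),\qquad I^S=\frac{\theta}{\ln\theta}\Big(\frac12B+o(1)\Big).$$

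*Under A5, therefore, $V^F(\lambda)/V^S(\lambda)\sim5/(3\ln\theta)$ for every $\lambda\neq0$.*

The decline is slow. At $\theta=20$, the asymptotic variances in Table 1 of MPP still have a ratio of about $0.88$.

Next we drop A5. With positively dependent exponential marginals, the Fréchet bound says nothing about the common scale, and one might expect both gains over QMLE to vanish. For the Frank copula this is true of the semiparametric bound only.

**Theorem 5.** *Let two marginals belong to the same one-parameter location or scale family, each with its own parameter, and assume A1. For the Frank copula with $\theta\to\infty$ and for either marginal parameter,*

$$\frac{V^S}{V^Q}\to1,\qquad \frac{V^F}{V^Q}\to\frac9{\pi^2+12}\approx0.41,$$

*whether FMLE knows or estimates $\theta$.*

FMLE gains because it knows that the limiting spread of $U_2-U_1$ is the same all along the diagonal. A common error in the two parameters distorts this pattern, and an unspecified copula can absorb the distortion.

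### 3.2 The case of three dimensions

The trivariate design of MPP has three exponential marginals with separate means and a Gaussian copula. One correlation is fixed, while the other two are equal and vary. We move them to the edge of their admissible range. After relabelling, the normal scores $X_1,X_2$ have fixed correlation $r\in(-1,1)$, and

$$X_3=\sqrt{1-\epsilon^2}\,X_0+\epsilon W,\qquad X_0=b(X_1+X_2),\qquad b=\pm(2+2r)^{-1/2}, \tag{6}$$

where $W$ is an independent standard normal variable. This is a surface case, and here we can strengthen Theorem 2.

**Theorem 6.** *In design (6), for each of the three means, $\liminf_{\epsilon\to0}V^S/V^Q>0$. In contrast, $V^F/V^Q=O(\epsilon^2)$, even when FMLE estimates all three correlations.*

## 4 Concluding Remarks

We have measured what it costs to leave the copula unspecified when dependence is strong. Under our conditions at a Fréchet bound, the cost is that of using weighted least squares in place of maximum likelihood. It is nil for the Gaussian copula, moderate for the Clayton and Frank copulas, and unbounded for the Plackett copula. Near a surface that identifies the parameters, it is unbounded in all directions but at most one.

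The losses belong to the model, so reducing them requires a further assumption. Theorem 1(c) shows that exchangeability restores the leading term of the information at a Fréchet bound. It can be imposed on the Bernstein–Kantorovich weights by linear restrictions. We have not studied the resulting estimator.

Our limits take $N\to\infty$ first and $\epsilon\to0$ second. They do not contradict the good performance that MPP report at moderate dependence, and they leave open how large $N$ must be for a given $\epsilon$.

## Appendix A: Proofs of Theorems 1–3

**Lemma 1.** *Under A1–A3, $\epsilon S\sqrt{k_\epsilon}\to S_0\sqrt k$ in $L^2(dt\,dz)$, where $S_0=D\nabla_z\ln k$. Hence $\epsilon^2I^F\to M^F$. The matrix $\mathcal J(t)$ is finite and positive definite for almost every $t$.*

**Proof.** Put $b_j=G_j/\{u(1-u)\}\in L^2(0,1)$ and $W_j=\epsilon U_j(1-U_j)\partial_j\ln c_\epsilon$. By (2), $\epsilon S$ differs from $R_\epsilon=\sum_jb_j(U_j)W_j$ by $O(\epsilon)$ in $L^2$.

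Split $b_j$ into a bounded part and a part with small $L^2$ norm. By A3, the first contributes a term bounded in $L^4$ and the second a term uniformly small in $L^2$. So $|R_\epsilon|^2$ is uniformly integrable.

For $j\le d$ and $l\le n$, the chain rule gives

$$\epsilon\,\partial_{d+l}\ln c_\epsilon=\partial_{z_l}\ln k_\epsilon,\qquad \epsilon\,\partial_j\ln c_\epsilon=\epsilon\,\partial_{t_j}\ln k_\epsilon-\sum_l(\partial_j\Psi_l)\,\partial_{z_l}\ln k_\epsilon .$$

By A2, $R_\epsilon\to S_0$ locally uniformly. By Scheffé's lemma, $k_\epsilon\to k$ in $L^1$, so a large compact set has probability near one for all small $\epsilon$. Uniform integrability and Fatou's lemma control its complement, and the convergence follows.

Fatou's lemma and A3 also give $E_0[\{\Psi_l(1-\Psi_l)\partial_{z_l}\ln k\}^4]<\infty$, so $\mathcal J$ is finite almost everywhere. It is nonsingular because a probability density on $\mathbb R^n$ cannot be constant along a direction. ∎

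The next lemma is the main step. It shows that limits of additive functions are affine in the error.

**Lemma 2.** *Assume A1–A3 in the Fréchet or surface case. Let $\ell$ be a limit point of $\epsilon^2h^\top I^Sh$. There is a measurable $\gamma:(0,1)^d\to\mathbb R^n$ such that*

$$E_0\big[\operatorname{Var}_0(\gamma^\top Z\mid T)\big]\le\ell=-E_0[h^\top D\gamma]. \tag{7}$$

*In the surface case, each $\gamma\,\partial_j\Psi$ equals almost everywhere a function of $t_j$ alone.*

**Proof.** Let $\psi_\epsilon=\epsilon\,\Pi(h^\top S)$. Then

$$\epsilon^2h^\top I^Sh=E\psi_\epsilon^2=E[\psi_\epsilon\,\epsilon h^\top S],$$

and this is bounded by Lemma 1. Along a subsequence it tends to $\ell$, and $\psi_\epsilon\sqrt{k_\epsilon}$ converges weakly in $L^2$ to a limit that we write as $\psi\sqrt k$. Weak lower semicontinuity of the norm and the strong convergence in Lemma 1 give

$$E_0\psi^2\le\ell=E_0[\psi\,h^\top S_0]. \tag{8}$$

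Since $k_\epsilon\to k>0$ locally uniformly, $\psi_\epsilon\to\psi$ as distributions.

In the coordinates $(t,z)$ we have $\psi_\epsilon=\sum_{j\le d}a_j(t_j)+\sum_la_{d+l}(\Psi_l(t)+\epsilon z_l)$, with components depending on $\epsilon$. Hence $\partial_{z_l}\partial_{z_i}\psi_\epsilon=0$ for $l\ne i$, and

$$\epsilon\,\partial_{t_j}\psi_\epsilon-\sum_l(\partial_j\Psi_l)\,\partial_{z_l}\psi_\epsilon=\epsilon\,a_j'(t_j).$$

The left side has zero derivative in every variable other than $t_j$. These properties pass to distributional limits. So the mixed $z$-derivatives of $\psi$ vanish, and $\sum_l(\partial_j\Psi_l)\partial_{z_l}\psi$ depends on $t_j$ only.

Differentiating the last expression in $z_l$ gives $\partial_{z_l}^2\psi=0$, because $\partial_j\Psi_l$ has no zero. Thus $\psi=\alpha(t)+\gamma(t)^\top z$, and the last claim of the lemma follows.

For almost every $t$, both $\psi k$ and $\nabla_z(\psi k)=\gamma k+\psi\nabla_zk$ are integrable in $z$, by the Cauchy–Schwarz inequality and finiteness of $\mathcal J(t)$. The gradient therefore integrates to zero, which means that $E_0[\psi\nabla_z\ln k\mid T]=-\gamma$. Substituting in (8) gives (7). ∎

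In the Fréchet case, (3) and integration by parts give, for Lipschitz $A$,

$$E\big[\{A(U_1)-A(U_{l+1})\}S\big]=\int_0^1A\,(s_1-s_{l+1})=\int_0^1A'D_l. \tag{9}$$

The functions $A(U_1)-A(U_{l+1})$ have mean zero under every copula. So the lower bounds on information that we derive from (9) remain valid if more copula perturbations are allowed.

**Proof of Theorem 1.** The limit of $\epsilon^2I^F$ is in Lemma 1. By polarization, it suffices to treat quadratic forms.

(a) By A4 and Fatou's lemma, $\Sigma$ is integrable. From (7),

$$\ell=2\ell-\ell\le E_0[-2h^\top D\gamma-\gamma^\top\Sigma\gamma]\le h^\top M^Sh.$$

For the reverse inequality, take a continuous $\gamma:[0,1]\to\mathbb R^{m-1}$, let $A_l'=\gamma_l$, and put

$$\psi_\epsilon=\epsilon^{-1}\sum_l\{A_l(U_1)-A_l(U_{l+1})\}.$$

Then $E\psi_\epsilon=0$, $|\psi_\epsilon|\le K|z|$, and $\psi_\epsilon\to-\gamma(t)^\top z$ locally uniformly. By A4, $E_0[\gamma(T)^\top Z]=0$ for all such $\gamma$, so $E_0[Z\mid T]=0$. Also $E\psi_\epsilon^2\to\int\gamma^\top\Sigma\gamma$.

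Using $\psi_\epsilon/\epsilon$ in (4), together with (9), we obtain

$$\liminf\epsilon^2h^\top I^Sh\ge\int_0^1(2h^\top D\gamma-\gamma^\top\Sigma\gamma)\,dt.$$

Dominated convergence extends this to bounded measurable $\gamma$. Take $\gamma=\Sigma^{-1}D^\top h$ where this vector has norm at most $i$, and zero elsewhere. As $i\to\infty$, the right side tends to $h^\top M^Sh$.

(b) The left side of (7) is finite only if $\gamma=0$ almost everywhere. Hence $\ell=0$.

(c) All copula scores are symmetric functions of $U$. Since $c_\epsilon$ is exchangeable, the projection $\bar S$ of $S$ on symmetric functions is its average over permutations. This is (2) with each $s_j$ replaced by $m^{-1}\sum_ls_l$. The proof of Lemma 1 applies to $\bar S$ with $D=0$, so $\epsilon\bar S\to0$ in $L^2$. The efficient information lies between $I^F-E[\bar S\bar S^\top]$ and $I^F$, which proves the claim. ∎

**Proof of Theorem 2.** Suppose that $\gamma\,\partial_j\Psi=b_j(t_j)$ almost everywhere, for all $j$. Fixing typical values of $t_2,\ldots,t_d$ in $b_1=b_2\,\partial_1\Psi/\partial_2\Psi$ shows that $b_1$ has a smooth version that is either identically zero or nowhere zero. The same is then true of $\gamma$.

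The ratio of two nonzero solutions is a function of $t_1$ alone and also of $t_2$ alone, so it is constant. Thus the function $\gamma$ in Lemma 2 is zero if $\Psi$ is not separable, and is a multiple of $\gamma_0$ otherwise.

Set $\lambda_0=E_0[D\gamma_0]$ if $\Psi$ is separable and $D\gamma_0$ is integrable, and $\lambda_0=0$ otherwise. If a nonzero multiple of $\gamma_0$ occurs in (7), then $E_0[\gamma_0^2\Sigma]<\infty$. In that event $D\gamma_0$ is integrable by Cauchy–Schwarz, since $\mathcal J\Sigma\ge1$ and $M^F$ is finite. So in every case (7) gives $\epsilon^2h^\top I^Sh\to0$ whenever $h^\top\lambda_0=0$.

If $\lambda$ is not a multiple of $\lambda_0$, some such $h$ has $h^\top\lambda=1$, and (5) gives $V^S(\lambda)/\epsilon^2\to\infty$. By Lemma 1 and A5, $M^F$ is positive definite, so $V^F(\lambda)=O(\epsilon^2)$. ∎

**Proof of Theorem 3.** By A5, $\int|h^\top D|$ is a norm in $h$, so $\kappa$ is positive and the minimum is attained. Let $A'=\operatorname{sign}(h^\top D)$ and $\psi=A(U_1)-A(U_2)$. Then

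$$E\psi^2\le E(U_1-U_2)^2=(1-\rho)/6,$$

while $E[\psi h^\top S]=\int|h^\top D|$ by (9). By Cauchy–Schwarz, $h^\top I^Sh\ge6(\int|h^\top D|)^2/(1-\rho)$. The inequality now follows from (5).

For sharpness, let $\sigma(t)=t(1-t)q(t)$, with $q$ smooth and positive on $[0,1]$, and put $x(t)=\int_{1/2}^t1/\sigma$. The function $\varphi=e^{-\theta x}$ decreases from $\infty$ to $0$. For large $\theta$ we have $\varphi''=\theta(\theta+\sigma')\varphi/\sigma^2>0$, so $\varphi$ generates an Archimedean copula $C$. With $\zeta=\varphi(u)/\{\varphi(u)+\varphi(v)\}$, differentiation gives

$$c=\{\theta+\sigma'(C)\}\frac{\sigma(C)}{\sigma(u)\sigma(v)}\,\zeta(1-\zeta),\qquad \partial_1C=\zeta\,\frac{\sigma(C)}{\sigma(u)}.$$

Also, $\operatorname{logit}\zeta=\theta\{x(v)-x(u)\}$ and $x(C)=x(u)+\theta^{-1}\ln\zeta$.

Take $\epsilon=1/\theta$. These identities give A2, with a limiting error that is logistic with scale $\sigma(t)$. They also give $|\partial_1\ln c|\le K\theta/\sigma(u)$, hence A3. Under an Archimedean copula, $\zeta$ is uniform (Genest and Rivest, 1993). Since $|Z|\le\|\sigma\|_\infty|\operatorname{logit}\zeta|$, A4 holds.

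Here $\Sigma=\pi^2\sigma^2/3$. As $(1-\rho)/6=\epsilon^2EZ^2$, Theorem 1 yields

$$\frac{1-\rho}6\,h^\top I^Sh\to\int\sigma^2\cdot\int\frac{(h^\top D)^2}{\sigma^2}.$$

Let $h$ attain $\kappa$. By (5), it remains to bring both integrals arbitrarily close to $\kappa$. Truncate $q=|h^\top D|^{1/2}/\{t(1-t)\}$ to the interval $[1/i,i]$. The two integrands are then bounded by

$$|h^\top D|+1\qquad\text{and}\qquad |h^\top D|+\frac{(h^\top D)^2}{t^2(1-t)^2},$$

which are integrable by Hardy's inequality. So both integrals tend to $\kappa$ as $i\to\infty$. For fixed $i$, approximate $q$ almost everywhere by smooth functions with the same bounds and apply dominated convergence again. ∎

## Appendix B: Proof of Corollary 1

All the families are exchangeable, so Theorem 1(c) covers an estimated copula parameter. We verify the remaining assumptions and compute $\Sigma$ and $\mathcal J$. It suffices to check A4 for $m=2$. Let $\Omega=\mathrm{Id}+\mathbf 1\mathbf 1^\top$, of order $m-1$, so that $\Omega^{-1}=\mathrm{Id}-\mathbf 1\mathbf 1^\top/m$.

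**Gaussian and Student copulas.** Let the correlation matrix $R$ have off-diagonal entries $1-\epsilon^2$, so that $(R^{-1})_{jj}\le\epsilon^{-2}$. Let $F$ and $f$ be the univariate normal or $t_\nu$ cdf and density, and put $X_j=F^{-1}(U_j)$.

Given $X_1=x$, consider the vector with entries $\{X_j-(1-\epsilon^2)x\}/\epsilon$, $j\ge2$. In the Gaussian case it is centred normal with covariance $\mathrm{Id}+(1-\epsilon^2)\mathbf 1\mathbf 1^\top$. In the Student case it is $t_{\nu+1}$, and its scale matrix is that matrix times $(\nu+x^2)/(\nu+1)$. As a function of $(t,z)$, the vector converges smoothly to $z/f(x)$. This gives A2.

In the Gaussian case, $\partial_{x_j}\ln c=X_j-(R^{-1}X)_j$ is centred normal, is independent of $X_j$, and has variance at most $\epsilon^{-2}$. Since $F(1-F)/f$ is bounded, A3 follows.

In the Student case, put $Q=x^\top R^{-1}x\ge x_j^2$. Then $|(R^{-1}x)_j|\le\sqrt Q/\epsilon$, and

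$$|\partial_{x_j}\ln c|=\left|\frac{(\nu+1)x_j}{\nu+x_j^2}-\frac{(\nu+m)(R^{-1}x)_j}{\nu+Q}\right|\le\frac{K}{\epsilon(\nu+x_j^2)^{1/2}}.$$

Since $F(1-F)/f\le K(\nu+x_j^2)^{1/2}$, A3 follows again.

For A4, write $X_2=X_1\cos\delta+X^*\sin\delta$, where $(X_1,X^*)$ is spherical and $\delta=O(\epsilon)$. Integrating along the rotation and using Minkowski's inequality gives

$$\|U_2-U_1\|_a\le\delta\,\|f(X_1)X^*\|_a .$$

The last norm is finite for all $a\geq1$ in the Gaussian case and for $1\le a<\nu+1$ in the Student case. So A4 holds for the Gaussian copula and for $\nu>1$.

For a normal error, $\Sigma^{-1}=\mathcal J$. For an $(m-1)$-variate $t_{\nu+1}$ error with scale matrix $\Xi$, we have $\mathcal J=\frac{\nu+m}{\nu+m+2}\Xi^{-1}$ (Lange, Little and Taylor, 1989). If $\nu>1$, then $\Sigma=\frac{\nu+1}{\nu-1}\Xi$, which gives the entry in Table 1. If $\nu\le1$, Theorem 1(b) applies.

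**Clayton and Frank copulas.** Take $\epsilon=1/\theta$ and write $u_j=t+\epsilon z_j$, with $z_1=0$. The Clayton density is

$$c=\prod_{i=1}^{m-1}(1+i\theta)\ \prod_ju_j^{-\theta-1}\ \Big(\sum_ju_j^{-\theta}-m+1\Big)^{-m-1/\theta}.$$

The last bracket is at least $u_j^{-\theta}$, so $|u_j\partial_j\ln c|\le K\theta$ and A3 holds. For $m=2$ and $u<v$, we have $c\le(1+\theta)u^\theta v^{-\theta-1}$. Integrating gives $P(\theta|\ln U_1-\ln U_2|>x)\le2e^{-x}$, which implies A4.

The Frank copula is $\theta^{-1}\sum_{i\ge1}w^i/i$, where $w=\prod_j(1-e^{-\theta u_j})/(1-e^{-\theta})^{m-1}$. Its density is

$$c=\Big(\frac\theta{1-e^{-\theta}}\Big)^{m-1}\frac{\mathcal E(w)}{(1-w)^m}\prod_je^{-\theta u_j},$$

where $\mathcal E$ is an Eulerian polynomial, positive on $[0,1]$, with $\mathcal E(1)=(m-1)!$. We have $1-w\ge e^{-\theta u_j}$ and $0\le\partial_jw\le\theta e^{-\theta u_j}$. Hence

$$|\partial_j\ln c|\le K\theta,\qquad\text{and for }m=2,\quad k_\epsilon(t,z)\le Ke^{-|z|}. \tag{10}$$

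This gives A3 and A4.

For Clayton, $(u_j/t)^{-\theta}\to e^{-z_j/t}$ and $t^\theta\to0$. For Frank, $e^{\theta t}(1-w)\to\sum_je^{-z_j}$. These limits hold locally uniformly with first derivatives, which gives A2. For Frank the limit density is

$$k=(m-1)!\prod_{j=1}^m\zeta_j,\qquad \zeta_j=\frac{e^{-z_j}}{\sum_le^{-z_l}},$$

and for Clayton it is the same law scaled by $t$.

This is the law of the differences $(\xi_j-\xi_1)_{j\ge2}$ of independent standard Gumbel variables, so $\Sigma=\pi^2\Omega/6$. Also, $\partial_{z_j}\ln k=m\zeta_j-1$ with $\zeta$ uniform on the simplex, so $\mathcal J=\frac m{m+1}\Omega^{-1}$. Thus $\Sigma^{-1}=\frac{6(m+1)}{\pi^2m}\mathcal J$, a relation that scaling preserves.

**Plackett copula.** Put $\eta=\theta-1=\epsilon^{-2}$, $r=v-u$ and $q=u+v-2uv$. Then

$$c=\frac{\theta(1+\eta q)}{(1+2\eta q+\eta^2r^2)^{3/2}},\qquad k_\epsilon=\frac{(1+\epsilon^2)(\epsilon^2+q)}{(\epsilon^2+2q+z^2)^{3/2}}. \tag{11}$$

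Since $q=2u(1-u)+r(1-2u)$, A2 holds with a $t_2$ error of squared scale $2t(1-t)$. Hence $\mathcal J(t)=3/\{10t(1-t)\}$.

We have $q\ge u(1-u)$ and $|\partial_1q|\le1$. Differentiating (11) and using the inequality between arithmetic and geometric means gives

$$|\partial_1\ln c|^2\le\frac{K\theta}{u(1-u)}. \tag{12}$$

So A3 holds, and Theorem 1(b) applies. ∎

## Appendix C: Proofs of Theorems 4–6

For fixed $\theta$, the bivariate Plackett and Frank densities are smooth and positive on the closed square. For these copulas, $\mathcal A$ consists of the sums $a_1(u)+a_2(v)$ with $a_1,a_2\in L^2(0,1)$.

**Proof of Theorem 4.** The expansion of $I^F$ follows from Lemma 1 and Appendix B. For $I^S$, put

$$L=\ln\theta,\quad \delta=L^{-2},\quad r_-=L\theta^{-1/2},\quad r_+=L^{-4},\quad \Lambda=2\ln(r_+/r_-)\sim L.$$

By (11), uniformly for $u\in[\delta/2,1-\delta/2]$,

$$c\sim\frac{2u(1-u)}{\theta|r|^3}\quad\text{if }r_-\le|r|\le r_+,\qquad c\ge\frac{\delta}{K\theta\max(|r|,r_-)^3}\quad\text{if }|r|\le r_+. \tag{13}$$

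*Lower bound on information.* Spearman's coefficient is $\rho=\frac{\theta+1}{\theta-1}-\frac{2\theta\ln\theta}{(\theta-1)^2}$ (Nelsen, 2006). So the measure $(\theta/L)r^2c\,du\,dv$ has total mass $\theta(1-\rho)/(6L)\to1/3$. Its restriction to the first region in (13) converges weakly to $2t(1-t)\,dt$ on the diagonal. That limit also has mass $1/3$, so the whole measure converges to it.

Let $A'=\gamma$ be continuous on $[0,1]$. The difference quotient of $A$ is then continuous on the closed square. Using $\psi=(\theta/L)\{A(U_1)-A(U_2)\}$ in (4), together with (9), gives

$$\liminf\frac L\theta\,h^\top I^Sh\ge\int_0^1\{2\gamma\,h^\top D-2t(1-t)\gamma^2\}\,dt.$$

The supremum over $\gamma$ is $h^\top Bh/2$.

*Upper bound on information.* Write $\|\mu\|_*^2=\iint\mu^2/c$. Suppose that $\int\mu\,dv=h^\top s_1(u)$ and $\int\mu\,du=h^\top s_2(v)$. By (3), $\mu/c-h^\top S$ is orthogonal to $\mathcal A$, so $h^\top I^Sh\le\|\mu\|_*^2$. We construct a $\mu$ of small norm.

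Let $g_j=h^\top G_j$. By Cauchy–Schwarz, $g_j^2\le Ku(1-u)$. Let $\chi$ be piecewise linear, equal to zero within $\delta$ of the endpoints and equal to one on $[2\delta,1-2\delta]$. Then $\tilde g_j=\chi g_j$ satisfies $\|\tilde g_j'\|_2\le K$.

Define the probability density

$$\omega(r)=\frac1\Lambda\Big(\frac1{\max(|r|,r_-)}-\frac1{r_+}\Big)_+,$$

and let $\mu=\mu_0+\mu_1$, where

$$\mu_0=\partial_u[\tilde g_1(u)\,\omega(v-u)]+\partial_v[\tilde g_2(v)\,\omega(v-u)],$$

$$\mu_1=\partial_u[(g_1-\tilde g_1)(u)\,c]+\partial_v[(g_2-\tilde g_2)(v)\,c].$$

Because $r_+<\delta/2$ for large $\theta$, the marginals of $\mu_0$ are $\tilde g_1'$ and $\tilde g_2'$. Those of $\mu_1$ are $(g_1-\tilde g_1)'$ and $(g_2-\tilde g_2)'$. So $\mu$ has the required marginals.

By (12), $\|\mu_1\|_*^2\le K(1+\theta\delta)=o(\theta/L)$. Next,

$$\mu_0=\{\tilde g_1'(u)+\tilde g_2'(v)\}\,\omega(r)+\{\tilde g_2(v)-\tilde g_1(u)\}\,\omega'(r).$$

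By the second part of (13), the first term has squared norm at most $K\theta r_+^2/(\delta\Lambda^2)=o(\theta/L)$.

In the second term, $|\omega'|=1/(\Lambda r^2)$ for $r_-<|r|<r_+$, and $\omega'=0$ elsewhere. On that range, $|\tilde g_2(v)-\tilde g_1(u)|\le|h^\top D(u)|+K\sqrt{r_+}$. By the first part of (13), the squared norm of the second term is at most

$$(1+o(1))\,\frac\theta\Lambda\int_{\delta/2}^{1-\delta/2}\frac{(|h^\top D|+K\sqrt{r_+})^2}{2u(1-u)}\,du=\frac\theta L\Big(\frac12h^\top Bh+o(1)\Big).$$

The triangle inequality completes the proof. ∎

**Proof of Theorem 5.** After reparameterization, $s_1=(s,0)^\top$ and $s_2=(0,s)^\top$ with $\int s^2=1$. Then $V^Q=1$. Put $G(u)=\int_0^us$ and $S_\pm=(1,\pm1)S$.

The score $S_+$ is symmetric in $(u,v)$ and $S_-$ is antisymmetric, and $\Pi$ preserves both properties. Hence each variance equals $1/I_++1/I_-$, where $I_\pm=(1,\pm1)I(1,\pm1)^\top$ for the relevant matrix $I$. Since $(1,-1)D=-2G\not\equiv0$, Theorem 1 shows that $I_-^S$ and $I_-^F$ tend to infinity. It remains to find the limits of $I_+^S$ and $I_+^F$.

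Let $Pa(u)=E[a(U_2)\mid U_1=u]$. The series in Appendix B writes the Frank copula as a mixture of laws of i.i.d. pairs. So $P$ is self-adjoint on $L^2(0,1)$ with $0\preceq P\preceq1$. By (3), $\Pi S_+=a(U_1)+a(U_2)$, where $(1+P)a=s$. Since $1\le2/(1+x)\le2-x$ on $[0,1]$,

$$1\le I_+^S=2\langle s,(1+P)^{-1}s\rangle\le2-E[s(U_1)s(U_2)].$$

Approximating $s$ by continuous functions shows that $s(U_2)-s(U_1)\to0$ in $L^2$. Thus $I_+^S\to1$.

For FMLE, write

$$S_+=s(u)+s(v)+G(u)(\partial_1+\partial_2)\ln c+\{G(v)-G(u)\}\,\partial_2\ln c. \tag{14}$$

Put $x=e^{-\theta u}$, $y=e^{-\theta v}$ and $Q=x+y-xy-e^{-\theta}$. Then $c=\theta(1-e^{-\theta})xy/Q^2$ and $Q\ge(1-e^{-\theta})\max(x,y)$. Therefore

$$|(\partial_1+\partial_2)\ln c|=2\theta\,|e^{-\theta}-xy|/Q\le K\theta\{e^{-\theta u}+e^{-\theta(1-u)}\}.$$

Multiplied by $u(1-u)$, the right side is bounded and tends to zero pointwise. By Hardy's inequality and dominated convergence, the third term of (14) vanishes in $L^2$.

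Next, $\theta\{G(U_2)-G(U_1)\}=Z\int_0^1s(T+\tau\epsilon Z)\,d\tau$. By (10) and continuity of translation in $L^2$, this differs from $Zs(T)$ by $o(1)$ in $L^2$. Also, $\theta^{-1}\partial_2\ln c$ is bounded and tends to $-\tanh(z/2)$. So

$$S_+=s(T)\{2-Z\tanh(Z/2)\}+o_{L^2}(1).$$

The logistic density satisfies $k'=-k\tanh(z/2)$, $k''=k-6k^2$ and $\tanh^2(z/2)=1-4k$. Integration by parts gives $E_0[Z\tanh(Z/2)]=1$ and $\int z^2k^2=(\pi^2-6)/18$. Using (10) once more,

$$I_+^F\to E_0[Z^2\tanh^2(Z/2)]=\frac{\pi^2}3-\frac{4(\pi^2-6)}{18}=\frac{\pi^2+12}9.$$

Finally, the score for $\ln\theta$ is

$$1+\frac{\theta e^{-\theta}}{1-e^{-\theta}}+\frac\theta Q\big\{(u-v)(x-y)-(u+v)xy-(2-u-v)e^{-\theta}\big\}.$$

It is symmetric, so it is orthogonal to $S_-$. It is bounded by $K(1+|z|)$ and tends to $1-z\tanh(z/2)$. Its variance thus has a positive limit, while its covariance with $S_+$ tends to zero because $\int s=0$. Estimating $\theta$ does not change the limit. ∎

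**Proof of Theorem 6.** Use log means as parameters, so that $s_j=s\,e_j$ with $\int s^2=1$ and $V^Q=1$. Here $e_j$ is the $j$-th unit vector. Let $\Phi$ and $\phi$ be the standard normal cdf and density, and let $R$ be the correlation matrix of $X=(X_1,X_2,X_3)$. Expand $s\circ\Phi=\sum_{i\ge1}\sigma_iH_i$ in orthonormal Hermite polynomials.

Fix $0<\tau<1$ and consider the Ornstein–Uhlenbeck operator $\psi(x)\mapsto E\psi(\tau x+\sqrt{1-\tau^2}X)$. It is compact and self-adjoint, its eigenfunctions are polynomials, and it preserves additivity. So $\mathcal A$ is spanned by additive polynomials, hence by the constant and the functions $H_i(X_j)$.

These functions are orthogonal for different $i$. For fixed $i$, their Gram matrix is the entrywise power $R^{\circ i}$. By (3),

$$I^S=\sum_{i\ge1}\sigma_i^2\,(R^{\circ i})^{-1}.$$

The limit of $R^{\circ2}$ is the Gram matrix of $H_2(X_1),H_2(X_2),H_2(X_0)$. It is nonsingular, because only the last of these contains the product $X_1X_2$. By the Schur product theorem, the least eigenvalue of $R^{\circ i}$ is at least that of $R^{\circ2}$ for all $i\ge2$.

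Take $h=Re_j$. Then $h^\top e_j=1$, $h^\top R^{-1}h=1$ and $|h|^2\le3$. So $h^\top I^Sh\le K$, and (5) gives $V^S(e_j)\ge1/K$.

For FMLE, design (6) satisfies A2 with $\Psi(T)=\Phi(X_0)$ and limiting error $\phi(X_0)W$. It satisfies A3 as in Appendix B, since $R^{-1}=O(\epsilon^{-2})$. Put $g=(1-\Phi)\ln(1-\Phi)/\phi$. The pointwise convergence and uniform integrability in the proof of Lemma 1 give, in $L^2$ of the fixed law of $(X_1,X_2,W)$,

$$\epsilon\,h^\top S\to-W\Delta_h,\qquad \Delta_h=h_3\,g(X_0)-bh_1\,g(X_1)-bh_2\,g(X_2).$$

The correlation scores lie in the fixed finite-dimensional space of polynomials of degree at most two in $(X_1,X_2,W)$. The function $W\Delta_h$ lies in that space only if $\Delta_h$ is affine.

Now $g$ is not affine, since it is negative and tends to zero at $-\infty$. If $\Delta_h$ is affine, its mixed derivative $b^2h_3g''(X_0)$ vanishes, so $h_3=0$, and then $h_1=h_2=0$. Hence the squared distance of $\epsilon h^\top S$ from the polynomial space converges to a positive definite quadratic form in $h$. The efficient information of FMLE is therefore at least $\epsilon^{-2}\mathrm{Id}/K$ for small $\epsilon$, and $V^F=O(\epsilon^2)$. ∎

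## References

Bickel, P. J. (1982). On adaptive estimation. *Annals of Statistics* 10, 647–671.

Bickel, P. J., Y. Ritov and J. A. Wellner (1991). Efficient estimation of linear functionals of a probability measure $P$ with known marginal distributions. *Annals of Statistics* 19, 1316–1346.

Blaschke, W. and G. Bol (1938). *Geometrie der Gewebe*. Springer.

Chamberlain, G. (1987). Asymptotic efficiency in estimation with conditional moment restrictions. *Journal of Econometrics* 34, 305–334.

Chen, X., Y. Fan and V. Tsyrennikov (2006). Efficient estimation of semiparametric multivariate copula models. *Journal of the American Statistical Association* 101, 1228–1240.

Genest, C. and L.-P. Rivest (1993). Statistical inference procedures for bivariate Archimedean copulas. *Journal of the American Statistical Association* 88, 1034–1043.

Joe, H. (2005). Asymptotic efficiency of the two-stage estimation method for copula-based models. *Journal of Multivariate Analysis* 94, 401–419.

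Klaassen, C. A. J. and J. A. Wellner (1997). Efficient estimation in the bivariate normal copula model: normal margins are least favourable. *Bernoulli* 3, 55–77.

Lange, K. L., R. J. A. Little and J. M. G. Taylor (1989). Robust statistical modeling using the $t$ distribution. *Journal of the American Statistical Association* 84, 881–896.

Medovikov, I., V. Panchenko and A. Prokhorov (2024). Efficient estimation of parameters in marginals in semiparametric multivariate models. arXiv:2401.17334.

Nelsen, R. B. (2006). *An Introduction to Copulas*, 2nd ed. Springer.

Peng, H. and A. Schick (2004). Estimation of linear functionals of bivariate distributions with parametric marginals. *Statistics & Decisions* 22.

Peng, H. and A. Schick (2009). Improving efficient marginal estimators in bivariate models with parametric marginals. *Statistics & Probability Letters* 79.

Prokhorov, A. and P. Schmidt (2009). Likelihood-based estimation in a panel setting: robustness, redundancy and validity of copulas. *Journal of Econometrics* 153, 93–104.

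van der Vaart, A. W. (1998). *Asymptotic Statistics*. Cambridge University Press.
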